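\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}

\begin{document}
\title{ISAC for AI Revisited: A Short Proof of the Federated Learning
Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence bound of Jiang,
Meng, Temiz and Masouros for federated learning (FL) with integrated
sensing and communication (ISAC). The original argument needs an auxiliary
lemma and two successive splittings of the aggregated gradient. We replace
all three by one use of Pythagoras' theorem, since the true gradient, the
participation error and the sensing errors are mutually orthogonal. This
also gives a better contraction factor, an error term at least four times
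smaller, and a wider range of learning rates. The original bound is derived
under three approximations, and we recover it under the same three.
Separately, we give explicit conditions under which two of them are
unnecessary, and examples showing that none can be dropped in general.
\end{abstract}

\section{Introduction}
Devices in future wireless networks may gather their training data by radio
sensing and then learn a common model through federated learning (FL)
\cite{mcmahan}. With integrated sensing and communication (ISAC), one energy
budget pays for both the data and the uploads. Dividing this budget calls
for a convergence bound in which the sensing signal-to-noise ratio (SNR),
the dataset sizes and the upload success probabilities all appear.

The effect of unreliable uploads has been widely studied. For instance,
\cite{chen} relates packet errors to the optimality gap, and \cite{wang}
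treats outages through exact moments of the aggregation weights, conditioned
on at least one upload succeeding. We borrow the latter device. Work on
client sampling likewise separates sampling variance from gradient noise
\cite{horvath} and expresses convergence through the variances of the
weights \cite{fraboni}. Unequal success probabilities are known to bias
training \cite{xiang}, which then minimizes the loss weighted by the mean
aggregation weights \cite{rahimi}.

Jiang, Meng, Temiz and Masouros \cite[Theorem~1]{jiang} brought sensing
quality into this picture with the bound \eqref{eq:target} below. Their
proof, the only one we know of, takes eighteen displayed formulas in two
appendices. It first proves a lemma on the aggregated noise. It then applies
$\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ twice and estimates the pieces separately.
The sequel \cite{sequel} concerns a different model, in which every upload
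arrives. General theorems on stochastic gradient descent do not give
\eqref{eq:target} directly, because they assume a second-moment estimate,
and most of the proof in \cite{jiang} is spent on that estimate.

In this paper, we obtain the estimate in one line. The descent step that
follows is classical \cite{ghadimi}, \cite[Theorem~4.6]{bottou},
\cite[Appendix~C]{karimi}, and we claim no novelty for it or for
orthogonality as a tool. Our contributions are as follows.
\begin{itemize}
\item We prove a stronger form of \cite[Theorem~1]{jiang} in three displayed
formulas, with no auxiliary lemma. The whole proof is Appendix~A.
\item We reduce two of the three approximations in \cite{jiang} to one scalar
inequality, and verify it when uploads are moderately reliable and dataset
sizes are comparable. We also bound the cost of removing the third.
\item We show that \eqref{eq:target} is false if read as an unconditional
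inequality. Every proof therefore needs the approximations or some
substitute for them.
\end{itemize}
The last two items settle the scope of the bound and are not used in its
proof.

\section{System Model}
\subsection{Sensing and Local Training}
There are $K$ devices. Device $k$ holds $D_k>0$ samples acquired at average
sensing SNR $\gamma_k^s>0$, and $\gamma^s_{\min}=\min_k\gamma_k^s$. The
global loss is $F=\sum_k\lambda_kF_k$, where $\lambda_k\ge0$ and
$\sum_k\lambda_k=1$. Its minimum value is $F^*$. At iteration $t$, device
$k$ computes an estimate $\tilde g_k=g_k+e_k$ of $g_k=\nabla F_k(\w_t)$.

\subsection{Uploading and Aggregation}
The upload indicators $C_k^{(t)}\sim\mathrm{Bernoulli}(q_k)$, with $q_k>0$,
are independent of each other and of the past. Let
$W_t=\sum_kD_kC_k^{(t)}$. Starting from a fixed $\w_0$, the recursion
analyzed in \cite[Appendices~A and~D]{jiang} is
$\w_{t+1}=\w_t-\eta\tilde g_t$, where
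\begin{equation}
\tilde g_t=\sum_k\rho_k^{(t)}\tilde g_k,\qquad
\rho_k^{(t)}=\frac{D_kC_k^{(t)}}{W_t}.
\end{equation}
Rounds in which nothing arrives are skipped. Thus $t$ counts executed
updates, the upload pattern is conditioned on $W_t>0$, and the weights sum
to one, as the proof in \cite{jiang} also requires. Remark~\ref{rem:empty}
counts the empty rounds as well.

We write $\E_t$ for expectation given the history up to $\w_t$, and set
\begin{align*}
\delta_t&=\E[F(\w_t)-F^*], & \overline W&=\textstyle\sum_kD_kq_k,\\
\bar\rho_k&=\E[\rho_k^{(t)}], & m_k&=\E[(\rho_k^{(t)})^2].
\end{align*}

\section{Convergence Analysis}
In this section, we list the hypotheses of \cite{jiang}, including those
introduced in its appendices, and then state the bound.

\subsection{Assumptions}
\textbf{Assumption 1.} Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.

Then so is $F$. Minimizing both sides of
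$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$ over $y$
gives
\begin{equation}\label{eq:pl}
\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*).
\end{equation}

\textbf{Assumption 2.} Each $\nabla F_k$ is $L$-Lipschitz.

Then $\mu\le L$, and integrating $\nabla F$ along a segment gives
\begin{equation}\label{eq:smooth}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\end{equation}

\textbf{Assumption 3.} Given the history, the errors $e_1,\dots,e_K$ and the
upload pattern are mutually independent, and
\begin{equation}\label{eq:noise}
\E_t[e_k]=0,\qquad \E_t\|e_k\|^2\le\frac{\sigma_0^2}{D_k\gamma_k^s}.
\end{equation}
Centering and independence are used in \cite[Appendix~C]{jiang}.

\textbf{Assumption 4.} The local gradients satisfy
$\sum_k\|g_k-\nabla F(\w_t)\|^2\le\zeta^2$.

This is the form in which \cite[Appendix~D]{jiang} applies its heterogeneity
assumption. There $g_k$ is written at a local model $\w_t^k$, with no
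separate term for local drift. Our proofs never use the point at which $g_k$
is evaluated, so they cover that reading too.

\subsection{Sensing-Dependent Noise}
For completeness, we recall from \cite[Appendix~B]{jiang} why the variance
in \eqref{eq:noise} has this form. Suppose that $\tilde g_k$ averages the
gradients of $D_k$ independent noisy samples $\xi+n$, where
$\gamma_k^s=\E\|\xi\|^2/\E\|n\|^2\le\gamma^s_{\max}$. Suppose also that the
sample gradient is $L_x$-Lipschitz in the sample and has mean-square error
at most $c_0$ on clean data. One noisy sample then has mean-square error at
most $2L_x^2\E\|n\|^2+2c_0\le\sigma_0^2/\gamma_k^s$, where
$\sigma_0^2=2L_x^2\E\|\xi\|^2+2c_0\gamma^s_{\max}$. Averaging $D_k$
independent centered errors divides this by $D_k$.

\subsection{Convergence Bound}
Theorem~1 of \cite{jiang} asserts that, for $0<\eta\le1/(2L)$,
\begin{equation}\label{eq:target}
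\delta_t\le A^t\delta_0+\frac{2L\eta^2(1-A^t)}{1-A}\,B,
\end{equation}
where $A=1-2\mu\eta+2L\mu\eta^2$ and
\begin{equation}
B=\frac{\sigma_0^2}{\gamma^s_{\min}}\cdot\frac K{\overline W}
+\zeta^2\sum_k\bar\rho_k^2.
\end{equation}
Its derivation treats the following three approximations as equalities
\cite[Appendices~A, C and~D]{jiang}:
\begin{align}
\E_t[\tilde g_t]&=\nabla F(\w_t),\tag{A1}\\
\bar\rho_k&=D_kq_k/\overline W,\tag{A2}\\
m_k&=\bar\rho_k^2.\tag{A3}
\end{align}
We keep the exact second moments until the last step. They enter only
through
\begin{equation}
V=\sum_km_k\Big(\frac{\sigma_0^2}{D_k\gamma_k^s}+\zeta^2\Big).
\end{equation}

\begin{theorem}\label{thm}
Let Assumptions 1--4 and \textup{(A1)} hold.

\textup{(a)} For $0<\eta<2/L$ and $A_0=1-2\mu\eta+L\mu\eta^2$,
\begin{equation}\label{eq:main}
\delta_t\le A_0^t\delta_0+\frac{L\eta^2}2\,V\sum_{i=0}^{t-1}A_0^i.
\end{equation}

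\textup{(b)} If $0<\eta\le1/(2L)$ and $V\le4B$, then \eqref{eq:target}
holds.

\textup{(c)} Under \textup{(A2)} and \textup{(A3)}, $V\le B$. Hence
\eqref{eq:target} holds for $0<\eta\le1/(2L)$, even with its second term
divided by four.
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

Part (c) contains the theorem of \cite{jiang} under the hypotheses used
there. Part (b) is the more useful form, because (A3) is exact only for
deterministic weights, whereas $V\le4B$ allows random outages.

\section{Removing the Approximations}
In this section, we describe what holds when (A1)--(A3) are not granted.

\subsection{Moments of the Weights}
The factor of four saved in Theorem~\ref{thm} absorbs the errors in (A2) and
(A3) over a wide range of parameters.

\begin{Pro}\label{pro:moments}
If $\min_kq_k\ge5/8$ and $\max_kD_k\le(4K-1)\min_kD_k$, then $V\le4B$.
\end{Pro}
\begin{proof}
See Appendix~B.
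\end{proof}

The optimized success probabilities reported in \cite{jiang}, which lie
between $0.68$ and $0.86$, meet the first condition.

\subsection{Aggregation Bias}
Since $\E_t[\tilde g_t]=\sum_k\bar\rho_kg_k$, condition (A1) is exact if
$\zeta=0$ or if $\lambda_k=\bar\rho_k$ for all $k$. In either case,
\eqref{eq:target} holds with no approximation under the conditions of
Proposition~\ref{pro:moments}. In general, the bias equals
$\sum_k(\bar\rho_k-\lambda_k)(g_k-\nabla F(\w_t))$. By the Cauchy--Schwarz
inequality, the next result therefore applies with
$\beta^2=\zeta^2\sum_k(\bar\rho_k-\lambda_k)^2$.

\begin{Pro}\label{pro:bias}
Let Assumptions 1--4 hold, let $0<\eta\le1/(2L)$, and suppose that
$\|\E_t[\tilde g_t]-\nabla F(\w_t)\|\le\beta$ for all $t$. Then
\begin{equation}
\delta_t\le A^t\delta_0+\frac{1-A^t}{1-A}
\Big(\frac{L\eta^2}2V+\frac{\beta^2}{2L}\Big).
\end{equation}
\end{Pro}
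\begin{proof}
See Appendix~C.
\end{proof}

\begin{remark}\label{rem:empty}
Let $p=1-\prod_k(1-q_k)$. The number of updates executed in $T$ rounds is
binomial with parameters $(T,p)$ and is independent of the sequence
$(\w_t)$. The gap after $T$ rounds, empty ones included, thus obeys each
bound above with $A^t$ replaced by $(1-p+pA)^T$. The same holds for $A_0$
once the geometric series is summed.
\end{remark}

\section{Numerical Examples}
In this section, three exact computations show that each approximation can
invalidate \eqref{eq:target}. We take scalar losses
$F_k(w)=\frac12(w-c_k)^2$ with $\sum_k\lambda_kc_k=0$, so that $\mu=L=1$,
$F(w)-F^*=w^2/2$ and $\zeta^2=\sum_kc_k^2$. We set $w_0=0$ and
$\gamma_k^s=1$, and let the errors be independent centered Gaussians of
variance $\sigma_0^2/D_k$. Assumptions 1--4 then hold. In every example
$q_1=1$, so no round is empty. At $t=1$, inequality \eqref{eq:target} reads
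$\E[\tilde g_0^2]\le4B$.

\begin{enumerate}
\item \textit{Failure of (A2):} Let $K=2$, $c_1=c_2=0$, $\sigma_0=1$,
$(D_1,D_2)=(1,M)$ and $q_2=1/2$. Then (A1) holds, and (A3) plays no role
because $\zeta=0$. We have $\E[\tilde g_0^2]=\E[1/W_0]>1/2$, while
$4B=16/(M+2)$. So \eqref{eq:target} fails for $M\ge30$, by a factor that is
unbounded in $M$. In contrast,
$\delta_{t+1}=(1-\eta)^2\delta_t+\eta^2V/2$, so \eqref{eq:main} is an
equality for every $t$.

\item \textit{Failure of (A3):} Let $\sigma_0=0$ and
$\lambda_k=\bar\rho_k$, so that (A1) holds and (A2) plays no role. Take
$10^4$ devices with $D_k=q_k=1$ and $c_k=-0.005$, and one more with
$D_K=10^4$, $q_K=0.01$ and $c_K=0.995$. The last weight is $1/2$ with
probability $0.01$ and is zero otherwise. Since
$\tilde g_0=0.005-\rho_K^{(0)}$, we get
$\E[\tilde g_0^2]=2.475\times10^{-3}$. However, $\zeta^2<1.25$ and
$\sum_k\bar\rho_k^2<1.25\times10^{-4}$, so $4B<6.25\times10^{-4}$.

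\item \textit{Failure of (A1):} This is the bias phenomenon of
\cite{xiang}. Let $K=2$, $\sigma_0=0$, $D_1=D_2$, $\lambda_1=\lambda_2$,
$(c_1,c_2)=(1,-1)$ and $q_2=1/2$. Here $V=3/2$ and $B=5/4$, so $V\le4B$.
From $\E[w_{t+1}]=(1-\eta)\E[w_t]+\eta/2$ we get $\E[w_t]\to1/2$, and hence
$\liminf_t\delta_t\ge1/8$. For $\eta=1/20$, the right side of
\eqref{eq:target} tends to $5/76<1/8$.
\end{enumerate}

\section{Conclusion}
We have derived the ISAC-FL convergence bound of \cite{jiang}, with better
constants, from one orthogonal decomposition and one descent step. The
resulting inequality \eqref{eq:main} is attained by a quadratic example. The
original closed form is rigorous when aggregation is unbiased and $V\le4B$,
and it can fail when either condition is removed.

\section*{Appendix A: \textsc{Proof of Theorem \ref{thm}}}
Condition on the history up to $\w_t$. Put $G=\nabla F(\w_t)$ and
$h=\sum_k\rho_k^{(t)}(g_k-G)$. Since the weights sum to one,
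\begin{equation}\label{eq:split}
\tilde g_t=G+h+\rho_1^{(t)}e_1+\dots+\rho_K^{(t)}e_K.
\end{equation}
These $K+2$ summands are pairwise orthogonal for
$\E_t\langle\cdot,\cdot\rangle$. Indeed, each $e_k$ is centered and
independent of the weights and the other errors, $G$ is constant, and
$\E_t[h]=0$ by (A1). Also $\|h\|^2\le\zeta^2\sum_k(\rho_k^{(t)})^2$, by the
Cauchy--Schwarz inequality and Assumption~4. Pythagoras' theorem and
\eqref{eq:noise} give
\begin{equation}\label{eq:pyth}
\begin{aligned}
\E_t\|\tilde g_t\|^2&=\|G\|^2+\E_t\|h\|^2+\sum_km_k\E_t\|e_k\|^2\\
&\le\|G\|^2+V.
\end{aligned}
\end{equation}
By \eqref{eq:smooth} and (A1), followed by \eqref{eq:pl} and
$\eta-L\eta^2/2>0$,
\begin{equation}\label{eq:step}
\begin{aligned}
&\E_t[F(\w_{t+1})]-F^*\\
&\quad\le F(\w_t)-F^*-\eta\|G\|^2+\tfrac{L\eta^2}2\big(\|G\|^2+V\big)\\
&\quad\le A_0\,(F(\w_t)-F^*)+\tfrac{L\eta^2}2V.
\end{aligned}
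\end{equation}
As $A_0\ge(1-\mu\eta)^2\ge0$, taking expectations and iterating proves (a).

For $\eta\le1/(2L)$ we have $A_0\le A<1$, so (b) follows by comparing
\eqref{eq:main} with \eqref{eq:target} term by term. For (c), the weights
lie in $[0,1]$, so $m_k\le\bar\rho_k$. Thus (A2) gives
$m_k/D_k\le1/\overline W$, and (A3) gives $\sum_km_k=\sum_k\bar\rho_k^2$.
Hence $V\le B$, and the same comparison finishes the proof.
\hfill$\square$

\section*{Appendix B: \textsc{Proof of Proposition \ref{pro:moments}}}
We drop the index $t$. Let $\E^\circ$ denote expectation without
conditioning on $W>0$, with the weight vector $\rho$ set to zero when $W=0$.
Put $p=\Pr(W>0)$ and $Z_k=D_k/(D_k+\sum_{j\ne k}D_jC_j)$. Then
$\rho_k=C_kZ_k$, and $Z_k$ is independent of $C_k$. Therefore
\begin{equation}\label{eq:Z}
p\bar\rho_k=q_k\E^\circ[Z_k],\qquad pm_k=q_k\E^\circ[Z_k^2].
\end{equation}

We first bound the noise term. Let $D_{\max}=\max_kD_k$. We have
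$Z_k\ge D_k/(D_{\max}+W)$, and $D_{\max}+W\le4KW$ whenever $W>0$. Summing
the first identity in \eqref{eq:Z} over $k$ gives
\begin{equation}
p\ge\overline W\,\E^\circ\Big[\frac1{D_{\max}+W}\Big]
\ge\frac{p\,\overline W}{4K}\,\E\Big[\frac1W\Big].
\end{equation}
Since $\sum_k\rho_k^2/D_k=1/W$ when $W>0$, this says that
$\sum_km_k/D_k\le4K/\overline W$.

For the heterogeneity term, we use the Efron--Stein inequality
\cite[Theorem~3.1]{blm}. Applied to each coordinate of a vector-valued
function $f$ of independent $C_k\sim\mathrm{Bernoulli}(q_k)$, it states that
\begin{equation}
\E^\circ\|f\|^2-\|\E^\circ f\|^2
\le\sum_kq_k(1-q_k)\,\E^\circ\|\partial_kf\|^2,
\end{equation}
where $\partial_kf=f|_{C_k=1}-f|_{C_k=0}$. Take $f=\rho$, and let $u_k$ be
the $k$th unit vector. Then $\partial_k\rho=Z_k(u_k-\rho|_{C_k=0})$. The
vector $\rho|_{C_k=0}$ is orthogonal to $u_k$ and has norm at most one, so
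$\|\partial_k\rho\|^2\le2Z_k^2$. By \eqref{eq:Z} and $q_k\ge5/8$,
\begin{equation}
\begin{aligned}
p\sum_km_k-p^2\sum_k\bar\rho_k^2&\le2p\sum_k(1-q_k)m_k\\
&\le\frac{3p}4\sum_km_k.
\end{aligned}
\end{equation}
Hence $\sum_km_k\le4\sum_k\bar\rho_k^2$. Together with the noise estimate,
this gives $V\le4B$. \hfill$\square$

\section*{Appendix C: \textsc{Proof of Proposition \ref{pro:bias}}}
In the notation of Appendix~A, let $b=\E_t[h]=\E_t[\tilde g_t]-G$. Only the
orthogonality of $G$ and $h$ is lost, so \eqref{eq:pyth} gains the term
$2\langle G,b\rangle$. Moreover,
$\E_t\langle G,\tilde g_t\rangle=\|G\|^2+\langle G,b\rangle$. The middle
line of \eqref{eq:step} therefore gains
\begin{equation}
-\eta(1-L\eta)\langle G,b\rangle\le\eta\beta\|G\|
\le\frac{L\eta^2}2\|G\|^2+\frac{\beta^2}{2L}.
\end{equation}
The coefficient of $\|G\|^2$ becomes $-\eta(1-L\eta)<0$, and \eqref{eq:pl}
yields $\delta_{t+1}\le A\delta_t+L\eta^2V/2+\beta^2/(2L)$. Iterating proves
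the claim. \hfill$\square$

\end{document}
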